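# Cross-Validation without a Ridge Floor in Kernel Specification Tests: Validity, Power Reversal, and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li (2025) checks a regression model by fitting kernel ridge regression (KRR) to its residuals, with the tuning cross-validated on a separate sample and the ridge parameter held above a fixed floor. Under a fixed alternative the selector converges to that floor. We ask what happens when the ridge is free to vanish. Size is unaffected, but the test based on the norm of the fit can have power tending to one against small misspecifications and to zero against large ones. We find the threshold exactly for alternatives with power-law spectra. For the Gaussian kernel on a sphere with leave-one-out selection, the ratio of the statistic to its bootstrap critical value converges to $(1-R^2)/c$. Here $c$ is the selection share and $R^2$ is the share of residual variance due to misspecification. An analogous formula holds for kernels with polynomial spectra, with heteroscedastic errors and nonuniform designs. Li's second statistic remains consistent throughout.

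## 1 Introduction

Consider i.i.d. observations from
$$Y=\theta_0^\top g(X)+h(X)+v,\qquad \mathbb E[v\mid X]=0,\qquad \mathbb E[g(X)h(X)]=0,$$
where $g$ is known. The hypotheses are $H_0:h=0$ and $H_1:h\ne0$. Li (2025) regresses the residuals on $X$ by KRR and proposes two statistics. The first, $T_1$, is the scaled squared norm of the fit in the reproducing kernel Hilbert space (RKHS). The second, $T_2$, is the inner product of the fitted values with the residuals. The bandwidth $\gamma$ and ridge $\lambda$ are chosen by cross-validation (CV) on $m$ observations. The test uses $n$ further observations and the projected multiplier bootstrap of Escanciano (2024).

**The floor problem.** Li restricts the search to $\lambda\ge\lambda_L>0$ in order to obtain a non-degenerate null theory. Under a fixed alternative this constraint binds, and the noncentrality of both statistics increases as $\lambda$ falls (Li 2025, Sections 4.4 and 4.6). Both facts suggest extending the grid downward until CV has an interior minimum. We ask whether the test is then still valid and consistent.

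**Related work.** Cox et al. (1988) relate a spline test to generalized CV at $\lambda=\infty$. Eubank and Hart (1992) and Guerre and Lavergne (2005) study other tests with data-driven smoothing. Sang, Lin and Zhu (2026) obtain detection rates for a statistic with the spectral weights of $T_2$ and a deterministic vanishing ridge, leaving selection aside.

Some ingredients of our mechanism are known. Variance estimates computed under the null can cost power (Sunada, Matsushita and Otsu 2026). With a data-dependent bandwidth they make the power of mean-shift tests non-monotone (Crainiceanu and Vogelsang 2007), which is the closest precedent. Belkin, Ma and Mandal (2018) show that noise inflates the RKHS norm of nearly interpolating fits. To our knowledge, neither the inconsistency of the cross-validated norm test nor its threshold has been established.

**Contribution 1: a sharp threshold.** Let $\kappa$ be the signal-to-noise ratio of the misspecification. Let $\rho$ be the limit of $n$ divided by the size of a CV training set, and let $\hat c_1$ be the bootstrap critical value. We prove
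$$\frac{T_1}{\hat c_1}\xrightarrow{p}\frac{1+\rho\,\Theta}{1+\kappa},$$
where $\Theta$ is explicit and equals one for the Gaussian kernel on a sphere. The power tends to zero when $\kappa>\rho\Theta$.

**Contribution 2: the mechanism.** In the Gaussian case, CV places its spectral cutoff where the signal energy per direction in a training set equals the noise variance $\sigma^2$. The statistic $T_1$ sees only directions near the cutoff. There the testing sample has energy $\sigma^2(1+\rho)$ per direction, whatever the amplitude of $h$. The bootstrap instead assigns the whole residual variance $\sigma^2(1+\kappa)$ to every direction.

**Contribution 3: selection without a floor.** We analyze $k$-fold CV on grids with arbitrarily small ridge values. Under $H_0$ the selected ridge stays away from zero by itself. Thus the floor is unnecessary for size, but it protects the power of $T_1$.

**Notation.** We write $P$ for the law of $X$, $\|\cdot\|$ for the $L^2(P)$ norm, $\|\cdot\|_{\mathcal H}$ for the RKHS norm, and $|\cdot|$ for the Euclidean or $\ell^2$ norm. The average over a set $I$ of observations is $P_I$. The relation $x\sim y$ means $x/y\to1$, and $x\asymp y$ means that $x/y$ is bounded away from $0$ and $\infty$.

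Section 2 treats deterministic tuning and Section 3 cross-validated tuning. Section 4 gives examples and Section 5 concludes. All proofs are in Appendix A.

## 2 Test Statistics under a Vanishing Ridge

### 2.1 The Statistics and a Conservation Identity

Let $\eta=(\gamma,\lambda)$. The KRR fit to responses $y$ on a set $I$ minimizes $P_I(y-u)^2+\lambda\|u\|_{\mathcal H}^2$ over the RKHS $\mathcal H$ of a kernel $k_\gamma$. On the testing sample, with Gram matrix $\boldsymbol K$ and fit $\hat w$, put
$$T_1(y)=n\|\hat w\|_{\mathcal H}^2=n\,y^\top\boldsymbol K(\boldsymbol K+n\lambda)^{-2}y,\qquad T_2(y)=y^\top\boldsymbol K(\boldsymbol K+n\lambda)^{-1}y .$$

Let $\hat\Pi$ be the least-squares residual projection for the regressors $g$, and let $e=\hat\Pi Y$. The statistics are $T_j=T_j(e)$. Their bootstrap versions are $T_j^*=T_j(e^*)$, where $e^*=\hat\Pi(e\odot\xi)$ and $\odot$ is the entrywise product. The multipliers $\xi_t$ are i.i.d., bounded and independent of the data, with mean zero and variance one. Fix $\alpha\in(0,1)$. Test $j$ rejects when $T_j$ exceeds $\hat c_j$, the conditional $(1-\alpha)$-quantile of $T_j^*$.

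**Proposition 1 (Conservation identity).** *If $\boldsymbol K$ is nonsingular, then for all $y$ and $\lambda_L>0$,*
$$\int_{\lambda_L}^\infty T_1(y)\,d\lambda=T_2(y)\big|_{\lambda=\lambda_L},\qquad \int_0^\infty T_1(y)\,d\lambda=|y|^2 .$$
*Hence, with $\mathbb E^*$ the expectation over the multipliers, $\int_0^\infty(T_1-\mathbb E^*T_1^*)\,d\lambda=\sum_t(1-\hat\Pi_{tt})e_t^2$.*

*Proof.* See Appendix A.2. ∎

For bounded, linearly independent regressors the last sum is $O_p(1)$. Under a fixed alternative, the integral above a fixed floor is positive and of order $n$. There is therefore a matching deficit below the floor. What matters is whether CV selects a ridge at which $T_1$ is in surplus or in deficit.

### 2.2 Asymptotics at Deterministic Tuning

**Assumption 1.**

(i) Almost surely, $\sigma^2(X):=\mathbb E[v^2\mid X]\ge\sigma_{\min}^2>0$ and $\mathbb E[e^{tv}\mid X]\le e^{Ct^2}$ for all real $t$.

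(ii) The parameter $\gamma$ ranges over a finite set $\Gamma$. Each $k_\gamma$ is bounded and has a pointwise expansion $\sum_i\mu_i\phi_i(x)\phi_i(x')$, with $\mu_1\ge\mu_2\ge\dots>0$ and $\{\phi_i\}$ an orthonormal basis of $L^2(P)$.

(iii) The matrix $\mathbb E[gg^\top]$ is nonsingular, and the components of $g$ belong to each RKHS.

**Assumption 2 (Spectrum).** One of the following holds.

- **(G)** $X$ is uniform on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$ with $d\ge2$, and $k_\gamma(x,x')=e^{-\gamma|x-x'|^2}$. In this case put $\ell\equiv1$.
- **(P)** There are $p>1$ and a function $\ell$ such that, for each $\gamma$, $\mu_i\sim c_\gamma i^{-p}$ with $c_\gamma>0$. Moreover, $N^{-1}\sum_{i\le N}\phi_i(x)^2$ is bounded in $(N,x)$ and converges $P$-a.e. to $\ell(x)$.

For $u\in L^2(P)$ write $u_i=\mathbb E[u\phi_i]$.

**Assumption 3 (Alternative).** The function $h$ is fixed, and the following holds for some $q>1$. Under (G), the squared norm $\mathcal E_j$ of its degree-$j$ spherical harmonic component satisfies $\mathcal E_j\sim aj^{-qd-1}$ with $a>0$. Under (P), $\sum_{i>N}h_i^2\sim a_\gamma N^{-q}$ with $a_\gamma>0$, for each $\gamma$.

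Put $\bar\sigma^2=\mathbb E[\sigma^2\ell]$ and $\kappa=\mathbb E[h^2\ell]/\bar\sigma^2$. Define
$$s_i=\frac{\mu_i}{\mu_i+\lambda},\quad \pi_i=s_i(1-s_i),\quad \mathrm{df}=\sum_is_i,\quad D=\sum_i\pi_i,\quad B=\sum_i\pi_ih_i^2 .$$
The $\pi_i$ are the spectral weights of $\lambda T_1$. They are largest where $\mu_i$ is close to $\lambda$.

**Proposition 2 (The statistic and its critical value).** *Let Assumptions 1–3 hold. Along any deterministic tuning sequence with $\lambda\to0$ and $\mathrm{df}^2/n\to0$,*
$$\lambda T_1=(1+o_p(1))(\bar\sigma^2D+nB),\qquad \lambda\hat c_1=(1+o_p(1))(1+\kappa)\bar\sigma^2D,$$
*and $T_2/\hat c_2\xrightarrow{p}\infty$.*

*Proof.* See Appendix A.2. ∎

## 3 Nuisance Parameter Selection without a Floor

### 3.1 The Protocol and the Selector

Residuals $e_t$ are formed separately on the selection sample, which is independent of the testing sample. As in Li (2025), $\hat\eta=(\hat\gamma,\hat\lambda)$ minimizes
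$$\mathrm{CV}(\eta)=\frac1m\sum_{t=1}^m\big(e_t-\hat w_\eta^{(-t)}(X_t)\big)^2,$$
where $\hat w_\eta^{(-t)}$ is fitted to the residuals outside the fold containing $t$.

**Assumption 4 (Protocol).**

(i) The grid is $\Gamma\times\Lambda_m$, where $\Lambda_m\subset(0,\lambda_U]$ has at most $m^C$ points and $\lambda_U$ is fixed. The set $\log\Lambda_m$ is an $o(1)$-net of $[-m,\log\lambda_U]$.

(ii) One of two schemes is used. The first has a fixed number $k\ge2$ of equal folds, chosen independently of the data, with training size $m_0=m(k-1)/k$. The second is leave-one-out, with $m_0=m-1$ and with grid points having $\mathrm{df}>\sqrt m/\log m$ discarded.

(iii) $n/m_0\to\rho\in(0,\infty)$.

For $k$-fold CV there is no lower bound on the ridge. For leave-one-out there is a vanishing bound, which asymptotically does not bind.

With $\tau_i=\mathbb E[\sigma^2\phi_i^2]$, define
$$A=\sum_i(1-s_i)^2h_i^2,\qquad V=\sum_is_i^2\tau_i,\qquad \mathcal R(\eta)=m_0A+V .$$
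Let $\mathcal R_*$ be the infimum of $\mathcal R$ over $\Gamma\times(0,\lambda_U]$.

**Theorem 1 (The selector).** *Let Assumptions 1, 2 and 4 hold. Under $H_0$, $1/\hat\lambda=O_p(1)$. Under Assumption 3, $\mathcal R(\hat\eta)/\mathcal R_*\xrightarrow{p}1$.*

*Proof.* See Appendix A.3. ∎

The second statement is an optimality property of the type proved by K.-C. Li (1986) for generalized CV. We need it for random designs, estimated residuals and an unrestricted ridge.

### 3.2 Size Control

From now on, all statistics and critical values are evaluated at $\hat\eta$.

**Theorem 2 (Validity without a floor).** *Under $H_0$ and Assumptions 1, 2 and 4, $\mathbb P(T_j>\hat c_j)\to\alpha$ for $j=1,2$.*

*Proof.* See Appendix A.4. ∎

### 3.3 Power under Fixed Alternatives

Define
$$\Theta=\begin{cases}1&\text{under (G)},\\ (p-1)/(p-q)&\text{under (P) with }q<p,\\ \infty&\text{under (P) with }q\ge p.\end{cases}$$

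**Theorem 3 (The threshold).** *Under Assumptions 1–4,*
$$\frac{T_1}{\hat c_1}\xrightarrow{p}\frac{1+\rho\,\Theta}{1+\kappa},\qquad \frac{T_2}{\hat c_2}\xrightarrow{p}\infty .$$
*At every level $\alpha$, the power of the first test therefore tends to one if $\kappa<\rho\Theta$ and to zero if $\kappa>\rho\Theta$. The second test is consistent.*

*Proof.* See Appendix A.4. ∎

**Corollary 1 (The Gaussian kernel).** *In case (G) with leave-one-out selection, let $c=\lim m/(m+n)$ and $R^2=\mathbb E[h^2]/\mathbb E[(h+v)^2]$. Then $T_1/\hat c_1\xrightarrow{p}(1-R^2)/c$. The power tends to one if $R^2<1-c$ and to zero if $R^2>1-c$.*

This follows from $1+\rho=1/c$ and $1+\kappa=1/(1-R^2)$. The threshold does not depend on the dimension, the bandwidths, the smoothness $q$, or the form of the heteroscedasticity.

**Remark 1 (More selection data can destroy power).** Fix an alternative with $\kappa>0$ and $\Theta<\infty$, however weak. The first test has limiting power zero whenever $\lim m_0/n>\Theta/\kappa$.

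**Remark 2 (Sources of the failure).** With a fixed floor the test is consistent (Li 2025). With an infeasible bootstrap based on the true errors $v_t$, our proof gives the limiting ratio $1+\rho\Theta>1$. The failure needs both effects: CV removes the amplitude of $h$ from $\lambda T_1/D$, while the residuals carry it into the critical value.

## 4 Examples

**A cusp on the sphere.** Take $X$ uniform on $\mathbb S^2$, the Gaussian kernel, $g(x)=(1,x)$ and unit noise variance. Add $\beta|X-x_0|$ to the linear model, where $x_0\in\mathbb S^2$. In terms of the Legendre polynomials $\mathsf P_j$,
$$|x-x_0|=\frac43-4\sum_{j\ge1}\frac{\mathsf P_j(x^\top x_0)}{(2j-1)(2j+3)} .$$
Thus Assumption 3 holds with $q=2$, and $\kappa=\beta^2\big(2-\frac{16}9-\frac{16}{75}\big)=2\beta^2/225$. The first test has limiting power one for $0<|\beta|<\beta_*$ and zero for $|\beta|>\beta_*$, with the following values.

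| Protocol | $\rho$ | Critical $R^2$ | $\beta_*$ |
|---|---|---|---|
| 15% selection, five folds (Li's main protocol) | 85/12 | 0.876 | 28.2 |
| One-third selection, five folds (Li's oracle protocol) | 5/2 | 0.714 | 16.8 |
| One-half selection, leave-one-out | 1 | 0.500 | 10.6 |

**Cubic splines.** Take $X$ uniform on $[0,1]$, the periodic cubic spline kernel plus a constant, and $g=1$. Then (P) holds with $p=4$ and $\ell=1$. For $h(x)=\beta(x^2-x+\frac16)$ we have $q=3$, so the threshold is $\kappa=3\rho$.

**Nonuniform designs.** On a closed $d$-dimensional manifold with Laplacian $\nabla^2$, take the kernel of $(\gamma-\nabla^2)^{-pd/2}$ and a smooth positive design density $f_X$. The local Weyl law (Hörmander 1968) gives (P) with $\ell\propto f_X^{1/p-1}$. The design then enters the threshold only through the weight $\ell$ in $\kappa$.

## 5 Conclusion

Once the ridge may vanish, Li's two statistics are no longer interchangeable. Both keep their size, but the norm statistic fails against sufficiently large misspecifications whenever $\Theta<\infty$. The results are asymptotic and concern null models that are linear in the parameter. They do not cover the boundary $\kappa=\rho\Theta$, unbounded bandwidth ranges, or the Gaussian kernel off the sphere.

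**Practical guidance.** If the ridge grid is extended until CV has an interior minimum, $T_2$ should be used. In that setting, a non-rejection by $T_1$ is not evidence of a good fit.

## Appendix A: Proofs of the Main Results

Since $\Gamma$ is finite, we argue for one $\gamma$ at a time, passing to subsequences where necessary. In this appendix $c$ and $C$ are generic positive constants.

### A.1 Auxiliary Results

Let $J=\max\{1,\#\{i:\mu_i\ge\lambda\}\}$. Fix $b$ with $1<b<\min(p,q)$, reading $p=\infty$ under (G) and $q=\infty$ under $H_0$.

Under (G), the degree-$j$ harmonics form an eigenspace of dimension $N_j\sim c_dj^{d-1}$. By the addition formula, the squares of an orthonormal basis of this space sum to $N_j$ at every point. The eigenvalue $\nu_j$ is proportional to the modified Bessel function $\mathrm I_{j+(d-1)/2}(2\gamma)$ (Minh, Niyogi and Yao 2006). Hence $\nu_j$ is decreasing and $\nu_{j+1}/\nu_j\sim\gamma/j$. In both cases of Assumption 2, therefore,
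$$\sum_{i\le N}\phi_i(x)^2\le CN,\qquad \mu_i/\mu_j\le C(j/i)^b\quad(i\ge j).\tag{1}$$
Under Assumption 3, $\sum_{i>N}h_i^2\asymp N^{-q}$. So $\sum_i i^bh_i^2<\infty$, and $h$ is essentially bounded by (1) and Cauchy–Schwarz.

**Lemma 1.** *Uniformly over $\lambda\le\lambda_U$,*
$$s_i\le C\min\{1,(J/i)^b\},\qquad \sum_is_i\phi_i(x)^2\le CJ,\qquad \mathrm{df}\asymp V\asymp J.$$
*Under Assumption 3, also $cJ^{-q}\le A\le CJ^{-b}$ and $cm^{1/(1+q)}\le\mathcal R_*\le Cm^{1/(1+b)}$.*

*Proof.* For $i>J$ we have $s_i\le\mu_i/\mu_{J+1}$, so (1) gives the first bound. Summation by parts gives the second. If $\lambda\le\mu_1$, then $s_i\ge1/2$ for $i\le J$. Otherwise $J=1$ and $s_1\ge c$. Since $\tau_i\asymp1$, the third statement follows.

Next, $1-s_i\ge1/2$ for $i>J$, and $1-s_i\le C(i/J)^b$ for all $i$. This bounds $A$. The lower bound on $\mathcal R_*$ follows from $\mathcal R\ge c(mJ^{-q}+J)$. For the upper bound take $\lambda=\mu_N$ with $N\asymp m^{1/(1+b)}$, for which $J\asymp N$ by (1). ∎

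**Lemma 2.** *Under Assumptions 1–3, the following hold as $\lambda\to0$.*

*(i) $D\to\infty$, $\sup_x\sum_i\pi_i\phi_i(x)^2\le CD$, and $D^{-1}\sum_i\pi_i\mathbb E[u\phi_i^2]\to\mathbb E[u\ell]$ for bounded $u\ge0$.*

*(ii) $V\sim c_VJ$ for some $c_V>0$. If $\Theta<\infty$, then $A\sim c_AJ^{-q}$ for some $c_A>0$, and*
$$\frac{B}{\bar\sigma^2D}\sim\Theta\,\frac{qA}{V}.$$

*(iii) If $\Theta=\infty$, then $A=o(B)$.*

*Proof.* **Case (P).** Put $s(x)=1/(1+x^p)$. We have $J\sim(c_\gamma/\lambda)^{1/p}$, and $s_i-s(i/J)\to0$ uniformly for $i/J$ in compact subsets of $(0,\infty)$. Bounded convergence gives $N^{-1}\sum_{i\le N}\mathbb E[u\phi_i^2]\to\mathbb E[u\ell]$. Thus, vaguely on $(0,\infty)$,
$$J^{-1}\sum_i\mathbb E[u\phi_i^2]\,\delta_{i/J}\to\mathbb E[u\ell]\,dx,\qquad J^q\sum_ih_i^2\,\delta_{i/J}\to a_\gamma q\,x^{-q-1}dx .$$
The bounds $s_i\le C(J/i)^p$ and $1-s_i\le C(i/J)^p$ control both ends of the sums. Therefore
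$$J^{-1}\sum_i\pi_i\mathbb E[u\phi_i^2]\to\mathbb E[u\ell]\int s(1-s)\,dx,\qquad V\sim\bar\sigma^2J\int s^2dx .$$
In particular $D\asymp J$, and Lemma 1 completes (i). If $q<p$, then likewise
$$A\sim a_\gamma qJ^{-q}\int(1-s)^2x^{-q-1}dx,\qquad B\sim a_\gamma qJ^{-q}\int s(1-s)x^{-q-1}dx .$$
Since $xs'=-ps(1-s)$, integration by parts gives
$$\int s\,dx=p\int s(1-s)\,dx,\qquad \int(1-s)x^{-q-1}dx=\frac pq\int s(1-s)x^{-q-1}dx .$$
Hence $V\sim(p-1)\bar\sigma^2D$ and $qA\sim(p-q)B$, which proves (ii).

For (iii), use
$$B\ge cJ^{-p}\sum_{i\le J}i^ph_i^2,\qquad A\le C\sum_i\min(1,i/J)^{2p}h_i^2 .$$
If $q>p$, then $A=o(J^{-p})$ and $B\ge cJ^{-p}$. If $q=p$, then $A=O(J^{-p})$ and $\sum_ii^ph_i^2=\infty$.

**Case (G).** Index the weights by degree, writing $s_{(j)}$ and $\pi_{(j)}$. Let $l$ be the last degree with $\nu_l\ge\lambda$. Each $\pi_{(j)}$ lies between $1/4$ and $1$ times $\min(\nu_j/\lambda,\lambda/\nu_j)$. Therefore
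$$\pi_{(j)}\le4\pi_{(l)}\frac{\nu_l}{\nu_j}\quad(j<l),\qquad \pi_{(j)}\le4\pi_{(l+1)}\frac{\nu_j}{\nu_{l+1}}\quad(j>l+1).$$
Since $\nu_{j+1}/\nu_j\to0$, while $N_j$ and $\mathcal E_j$ are asymptotic to powers of $j$,
$$D\sim(\pi_{(l)}+\pi_{(l+1)})N_l,\qquad B\sim(\pi_{(l)}+\pi_{(l+1)})\mathcal E_l .$$
Moreover, $\pi_{(l)}+\pi_{(l+1)}\ge\frac12(\nu_{l+1}/\nu_l)^{1/2}\ge cl^{-1/2}$ and $N_l\ge cl$. So $D\to\infty$, and the addition formula gives the rest of (i).

Both $|s_{(j)}^2-1_{j\le l}|$ and $|(1-s_{(j)})^2-1_{j>l}|$ are at most $4\pi_{(j)}$. Thus
$$V\sim\bar\sigma^2J\sim\bar\sigma^2\,\frac{lN_l}{d},\qquad A\sim\sum_{j>l}\mathcal E_j\sim\frac{l\mathcal E_l}{qd},$$
which proves (ii). ∎

**The normal equations.** We compare empirical and population fits in the manner of Caponnetto and De Vito (2007). Put
$$w^*=\sum_is_ih_i\phi_i,\qquad r=h-w^*,\qquad \|u\|_\eta^2=\|u\|^2+\lambda\|u\|_{\mathcal H}^2=\sum_iu_i^2/s_i ,$$
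so that $\|r\|^2=A$. For a set $I$ of observations, let
$$z_i^I=|I|^{1/2}P_I[v\phi_i],\qquad \zeta^I=|I|^{-1/2}\sum_is_iz_i^I\phi_i .$$
Then $\langle\zeta^I,u\rangle_\eta=P_I[vu]$ for $u\in\mathcal H$.

Let $f\in\mathcal H$, let $\hat w$ be the fit on $I$ to the responses $h+v-f$, and put $\Delta=\hat w+f-w^*$. The residual of this fit is $r+v-\Delta$. For $u\in\mathcal H$, the normal equations are $P_I[(r+v-\Delta)u]=\lambda\langle\hat w,u\rangle_{\mathcal H}$ and $P[ru]=\lambda\langle w^*,u\rangle_{\mathcal H}$. Subtracting gives
$$\langle\Delta-\zeta^I,u\rangle_\eta=(P_I-P)[(r-\Delta)u]+\lambda\langle f,u\rangle_{\mathcal H}.\tag{2}$$
Finally, for weights $x_i\ge0$, separating equal and distinct observation indices gives
$$\operatorname{Var}\sum_ix_i(z_i^I)^2\le C\sum_ix_i^2+\frac C{|I|}\Big\|\sum_ix_i\phi_i^2\Big\|_\infty^2.\tag{3}$$

### A.2 Proofs for Section 2

**Proof of Proposition 1.** We have $\partial_\lambda T_2(y)=-T_1(y)$. Also $T_2(y)\to0$ as $\lambda\to\infty$, and $T_2(y)\to|y|^2$ as $\lambda\to0$. Finally, $\mathbb E^*|e^*|^2=\sum_t\hat\Pi_{tt}e_t^2$. ∎

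**Proof of Proposition 2.**

*Estimation effects.* With $\boldsymbol S=\boldsymbol K(\boldsymbol K+n\lambda)^{-1}$, we have $\lambda T_1(y)=y^\top(\boldsymbol S-\boldsymbol S^2)y$ and $T_2(y)=y^\top\boldsymbol Sy$. Their square roots are seminorms bounded by $|y|$. Let $y_t=h(X_t)+v_t$. Both $g(X_t)y_t$ and $g(X_t)y_t\xi_t$ are centered, so $|e-y|$ and $|e^*-y\odot\xi|$ are $O_p(1)$. Since $D\to\infty$, we may replace $e$ by $y$ and $e^*$ by $y\odot\xi$.

*Linearization.* Apply (2) to the testing sample with $f=0$, and write $P_n$, $z_i$ and $\zeta$ for the corresponding objects. Let $\Phi=(\sqrt{s_i}\phi_i)_i$ and $\Psi=(\sqrt{\pi_i}\phi_i)_i$, so that $|\Phi|^2\le CJ$ and $|\Psi|^2\le CD$. Taking their coordinates as $u$ gives
$$\|\Delta-\zeta\|_\eta\le|(P_n-P)[r\Phi]|+\|(P_n-P)[\Phi\otimes\Phi]\|_{\rm HS}\,\|\Delta\|_\eta,$$
$$\sqrt\lambda\,\|\Delta-\zeta\|_{\mathcal H}\le|(P_n-P)[r\Psi]|+\|(P_n-P)[\Psi\otimes\Phi]\|_{\rm HS}\,\|\Delta\|_\eta ,$$
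where HS denotes the Hilbert–Schmidt norm. The four empirical terms have second moments at most $C/n$ times $AJ$, $J^2$, $AD$ and $DJ$, respectively. Also $\mathbb E\|\zeta\|_\eta^2\le CJ/n$.

Since $J^2/n\to0$, the first inequality gives $\|\Delta\|_\eta^2=O_p(J/n)$. Since $A\to0$, the second gives
$$n\lambda\|\Delta-\zeta\|_{\mathcal H}^2=O_p(AD+DJ^2/n)=o_p(D).$$

*The statistic.* The leading term of $\lambda T_1(y)$ is
$$n\lambda\|w^*+\zeta\|_{\mathcal H}^2=nB+2\sqrt n\sum_i\pi_ih_iz_i+\sum_i\pi_iz_i^2 .$$
The middle term is centered with variance at most $CnB$, so it is $o_p(nB+D)$. The last term is $\bar\sigma^2D+o_p(D)$ by (3) and Lemma 2(i). This proves the first assertion.

*The critical value.* The responses $y_t\xi_t$ have zero signal, conditional variance $h^2+\sigma^2$, and bounded conditional fourth moments. The same argument gives $\lambda T_1^*/D\to(1+\kappa)\bar\sigma^2$ in probability, jointly over data and multipliers. The conditional quantile therefore converges in probability to the same constant.

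*The second statistic.* We have
$$T_2(y)/n=\max_{u\in\mathcal H}\{2P_n[yu]-P_nu^2-\lambda\|u\|_{\mathcal H}^2\}.$$
Taking $u=h_i\phi_i$ with $h_i\ne0$ gives $T_2(y)/n\ge h_i^2-o_p(1)$. For the zero-signal responses, with their own $\zeta$ and $\Delta$, we have $T_2(y\odot\xi)=n\langle\zeta,\Delta\rangle_\eta=O_p(J)$. Thus $\hat c_2=O_p(J)=o_p(n)$. ∎

### A.3 Proof of Theorem 1

Let $L=\sqrt m/\log m$. Call $\eta$ *regular* if $\mathrm{df}(\eta)\le L$. Call a quantity *negligible* if it is $o_p(\mathcal R)+O_p(\mathcal R^{3/4})$ uniformly over regular grid points. Recall that $\mathcal R\ge cJ\ge c$.

The sets $I$ and $F$ below range over the whole selection sample and, for $k$-fold CV, over the folds and their complements. We first prove that, for regular $\eta$,
$$Q(\eta):=m_0\Big[\mathrm{CV}(\eta)-\frac1m\sum_tv_t^2\Big]=\mathcal R(\eta)+\text{negligible}.\tag{4}$$
We then exclude the other grid points.

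**Step 1: a sampling inequality.** Put $\omega_i=\min\{1,(L/i)^b\}$, $\|u\|_L^2=\sum_iu_i^2/\omega_i$ and $\Omega=(\sqrt{\omega_i}\phi_i)_i$. By (1), $|\Omega|^2\le CL$. Hence $\mathbb E\|(P_I-P)[\Omega\otimes\Omega]\|_{\rm HS}^2\le C/\log^2m$. Let $\delta=(\log m)^{-1/2}$. On an event that depends only on the covariates and has probability tending to one,
$$|(P_I-P)[uu']|\le\delta\|u\|_L\|u'\|_L\quad\text{for all }I,u,u'.\tag{5}$$
We work on this event. For regular $\eta$, Lemma 1 gives $s_i\le C\omega_i$, so $\|u\|_L\le C\|u\|_\eta$. Under the alternative it also gives $\|r\|_L^2\le A+CL^{-q}\le CA$. Under $H_0$, $r=0$.

**Step 2: the noise terms.** Let $W_N=\sum_{i\le N}\big((z_i^I)^2-\tau_i\big)$. By (3), $\mathbb EW_N^2\le CN$ for $N\le8m$. Since $\sum_jj^3/j^{9/2}<\infty$, Chebyshev's inequality gives $\max_{j^3\le8m}|W_{j^3}|/j^{9/4}=O_p(1)$. For $j^3\le N<(j+1)^3$,
$$W_{j^3}-Cj^2\le W_N\le W_{(j+1)^3}+Cj^2 .$$
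Hence $\max_{N\le m}|W_N|/N^{3/4}=O_p(1)$.

Let $x_i$ be $s_i$ or $s_i^2$. Both sequences are nonincreasing, so summation by parts gives
$$\Big|\sum_{i\le m}x_i\big((z_i^I)^2-\tau_i\big)\Big|\le O_p(1)\sum_ix_ii^{-1/4}=O_p(J^{3/4}).$$
The indices $i>m$ contribute at most
$$CJ^b\sum_{i>m}i^{-b}\big((z_i^I)^2+\tau_i\big)=O_p\big(J(L/m)^{b-1}\big).$$
Therefore
$$\sum_ix_i(z_i^I)^2=\sum_ix_i\tau_i+\text{negligible}.\tag{6}$$
These bounds also give $m\|\zeta^I\|_\eta^2=O_p(J)$ uniformly.

If $F$ is a fold with complement $I$, then
$$2\sqrt{|I||F|}\,z_i^Iz_i^F=m(z_i^{I\cup F})^2-|I|(z_i^I)^2-|F|(z_i^F)^2 .$$
The terms in $\tau_i$ cancel when (6) is applied to this identity. So $m\langle\zeta^F,\zeta^I\rangle_\eta$ is negligible.

Now let $u$ be $r$ or $\sum_i\pi_ih_i\phi_i$. Step 1 gives $P_Iu^2\le CA$. Conditional sub-Gaussianity and a union bound over the grid give
$$mP_I[vu]=O_p\big(\sqrt{mA\log m}\big).\tag{7}$$
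This vanishes under $H_0$. Under the alternative it is negligible, because $\log m\le C\mathcal R^{1/2}$ by Lemma 1.

**Step 3: expansion of the criterion.** The selection residuals are $e=h+v-f$, where $f=(\hat\theta-\theta_0)^\top g$ and $\hat\theta$ is the least-squares estimator. Thus $\|f\|_{\mathcal H}=O_p(m^{-1/2})$. For the fit $\hat w$ on $I$, (2) and Step 1 give
$$\|\Delta-\zeta^I\|_\eta\le C\delta\big(\sqrt A+\|\Delta\|_\eta\big)+\sqrt{\lambda_U}\,\|f\|_{\mathcal H}.$$
Consequently $\sqrt m\,\|\Delta-\zeta^I\|_\eta=o_p(\mathcal R^{1/2})+O_p(1)$ and $m\|r-\Delta\|_L^2=O_p(\mathcal R)$.

For any $F$,
$$P_F[(e-\hat w)^2-v^2]=P_F(r-\Delta)^2+2P_F[vr]-2\langle\zeta^F,\Delta\rangle_\eta .$$
After multiplication by $|I|$, the middle term is negligible by (7). Replacing $P_F$ by $P$ in the first term, and then $\Delta$ by $\zeta^I$ throughout, also has a negligible effect. Moreover,
$$|I|\,\|r-\zeta^I\|^2=|I|A-2|I|P_I\Big[v\sum_i\pi_ih_i\phi_i\Big]+\sum_is_i^2(z_i^I)^2 .$$
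When $|I|\sim m_0$, (6) and (7) therefore give
$$|I|\,P_F[(e-\hat w)^2-v^2]=\mathcal R-2|I|\langle\zeta^F,\zeta^I\rangle_\eta+\text{negligible}.\tag{8}$$
For $k$-fold CV, the inner-product term is negligible by Step 2. Averaging over the folds proves (4).

For leave-one-out, let $I=F$ be the whole selection sample and let $\hat w$ use the ridge $\lambda'=(1-1/m)\lambda$. This changes each $s_i$ and $1-s_i$ by a factor $1+O(1/m)$, and the preceding bounds apply to the rescaled grid. The leave-one-out formula is
$$m\,\mathrm{CV}=\sum_t\frac{(e_t-\hat w(X_t))^2}{(1-H_t)^2},\qquad mH_t=\sup_{0\ne u\in\mathcal H}\frac{u(X_t)^2}{P_Iu^2+\lambda'\|u\|_{\mathcal H}^2}.$$
By (5), $mH_t=(1+O(\delta))|\Phi(X_t)|^2\le CJ$, with $\Phi$ as in Appendix A.2. Hence
$$m\,\mathrm{CV}=mP_I(e-\hat w)^2+(2+o(1))P_I\big[(e-\hat w)^2|\Phi|^2\big].$$

In the last average, replacing $e-\hat w$ by $v$ costs $o_p(\mathcal R)$. This follows from Cauchy–Schwarz and $P_I[(r-\Delta)^2|\Phi|^2]=O_p(J\mathcal R/m)$. The variables $v^2|\Phi|^2/J$ are uniformly sub-exponential, so Bernstein's inequality and a union bound give $P_I[v^2|\Phi|^2]=\sum_is_i\tau_i+o_p(J)$. By (6), twice this quantity cancels the term $-2\sum_is_i(z_i^I)^2$ in (8), up to a negligible error. This proves (4).

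**Step 4: arbitrarily small ridges.** This step concerns $k$-fold CV only. Define $\eta_0=(\gamma,\lambda_0)$ by $\mathrm{df}(\eta_0)=L$. Then $J_0:=J(\eta_0)\asymp L$ and $\lambda_0\le\mu_{J_0}$. Fix a grid value $\lambda<\lambda_0$ and a fold $F$ with complement $I$.

For $u\in\mathcal H$, let $\hat u$ be the fit to the noiseless values of $u$ on $I$. Minimality gives $P_I(u-\hat u)^2+\lambda\|\hat u\|_{\mathcal H}^2\le\lambda\|u\|_{\mathcal H}^2$. Applying Step 1 at the regular point $\eta_0$, we obtain for large $m$
$$P_F(u-\hat u)^2\le2\|u-\hat u\|_{\eta_0}^2\le4\big[P_I(u-\hat u)^2+\lambda_0\|u-\hat u\|_{\mathcal H}^2\big]\le20\lambda_0\|u\|_{\mathcal H}^2.\tag{9}$$

Let $N=\lfloor\epsilon L\rfloor$ and $u\in\operatorname{span}(\phi_1,\dots,\phi_N)$. By (1), $\lambda_0\|u\|_{\mathcal H}^2\le C(N/J_0)^b\|u\|^2$. Choose the constant $\epsilon\le1$ so small that the right side of (9) is at most $\|u\|^2/16$. By (5), both $P_Iu^2$ and $P_Fu^2$ lie within a factor $1\pm\delta$ of $\|u\|^2$. Therefore $P_F\hat u^2\ge\frac14P_Iu^2$ on this span, and restriction to $I$ is injective on it.

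Let $M$ be the matrix that maps responses on $I$ to predictions on $F$. We have shown that $M$ has at least $N$ singular values above a positive constant, uniformly in $\lambda<\lambda_0$. The same holds for $M\operatorname{diag}(\sigma(X_t))_{t\in I}$.

We use the following case of Rudelson and Vershynin (2013, Corollary 2.4). Suppose $U$ has $N$ orthonormal rows, and $Z$ has independent, centered, unit-variance entries with uniformly bounded sub-Gaussian norms. Then
$$\mathbb P\big(|UZ-x|<\sqrt N/2\big)\le2e^{-cN}\quad\text{for every }x\in\mathbb R^N.$$
Apply this conditionally on the covariates, with $Z_t=v_t/\sigma(X_t)$ and the top $N$ right singular vectors as the rows of $U$. Let $a_F=h_F-M(h_I+v_I)$, where the subscripts denote vectors of sample values. A union bound shows that $|a_F|^2\ge cL$ for all irregular grid points and all folds, with probability tending to one.

The validation residual on $F$ is $v_F+a_F-(f-\hat f)_F$. Three bounds hold uniformly over these grid points:

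- By (9), $|(f-\hat f)_F|=O_p(1)$.
- Since $a_F$ does not involve $v_F$, a sub-Gaussian union bound gives $v_F^\top a_F=O_p(\sqrt{\log m})\,|a_F|$.
- The same union bound, applied with (9) to each component of $g$, gives $v_F^\top(f-\hat f)_F=|\hat\theta-\theta_0|\,O_p(\sqrt{m\log m})=O_p(\sqrt{\log m})$.

The squared validation residual therefore exceeds $|v_F|^2$ by at least
$$\tfrac12|a_F|^2-O_p\big(\sqrt{\log m}\big)(|a_F|+1).$$
With probability tending to one, $Q(\eta)\ge cL$ at every irregular grid point.

**Step 5: conclusion.** Any $\eta$ with $\mathcal R(\eta)\le2\mathcal R_*$ has $J=O(m^{1/(1+b)})=o(L)$. For large $m$ it therefore satisfies $\lambda>\mu_{J+1}\ge e^{-m}$. Also $|\partial\log\mathcal R/\partial\log\lambda|\le2$. So the grid contains a regular point $\eta^\circ$ with $\mathcal R(\eta^\circ)\sim\mathcal R_*$.

By (4), $Q(\eta^\circ)=O_p(\mathcal R_*)=o_p(L)$. Hence $\hat\eta$ is regular with probability tending to one, and
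$$(1-o_p(1))\mathcal R(\hat\eta)-O_p\big(\mathcal R(\hat\eta)^{3/4}\big)\le(1+o_p(1))\mathcal R_*+O_p\big(\mathcal R_*^{3/4}\big).$$
Under the alternative, $\mathcal R_*\to\infty$, so $\mathcal R(\hat\eta)/\mathcal R_*\xrightarrow{p}1$. Under $H_0$, $\mathcal R_*$ is constant, so $J(\hat\eta)=O_p(1)$. Since $\hat\lambda>\mu_{J(\hat\eta)+1}$, this gives $1/\hat\lambda=O_p(1)$. ∎

### A.4 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** By Theorem 1, split independence and compactness, it suffices to treat deterministic sequences $\lambda_n\to\lambda>0$. Replacing $\lambda_n$ by $\lambda$ changes $T_j(y)$ by a factor $1+o(1)$, uniformly in $y$. The same therefore holds for $\hat c_j$.

At fixed $\lambda$, the argument is that of Li (2025, Section 3). Put
$$k^\perp_x=k_\gamma(x,\cdot)-\mathbb E[k_\gamma(X,\cdot)g(X)^\top]\,\mathbb E[gg^\top]^{-1}g(x).$$
In $\mathcal H$, we have $n^{-1/2}\sum_te_tk_\gamma(X_t,\cdot)=n^{-1/2}\sum_tv_tk^\perp_{X_t}+o_p(1)$. The same expansion holds for $e^*$, with $\xi_tv_t$ in place of $v_t$. The Hilbert-space central limit theorem and its multiplier version give the same nonzero Gaussian limit.

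Each statistic is a quadratic form in this embedding, and its operator converges in norm to a positive definite limit. So $T_j$ and, conditionally, $T_j^*$ converge to the same weighted chi-square law. Its distribution function is continuous and strictly increasing on $(0,\infty)$, which proves the claim. ∎

**Proof of Theorem 3.** Take any deterministic sequence with $\mathcal R(\eta)\sim\mathcal R_*$. Lemma 1 gives $\lambda\to0$ and $J^2/n\to0$, so Proposition 2 applies. We claim that
$$\frac{m_0B}{\bar\sigma^2D}\to\Theta.\tag{10}$$

Suppose first that $\Theta<\infty$. Lemma 2(ii) gives $\mathcal R\sim c_Am_0J^{-q}+c_VJ$. Ratios of consecutive attainable values of $J$ tend to one. So $J$ is asymptotic to the unique positive minimizer of this expression, and hence $qm_0A\sim V$. Lemma 2(ii) now gives (10).

Suppose next that $\Theta=\infty$. Doubling $\lambda$ multiplies $A$ by at most $4$, and multiplies $V$ by $2^{-1/p}+o(1)$. Near-minimality therefore implies
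$$(1-o(1))(m_0A+V)\le4m_0A+\big(2^{-1/p}+o(1)\big)V .$$
Hence $m_0A\ge cV\ge cD$, and Lemma 2(iii) gives (10).

Proposition 2 and (10) show that, along every such sequence,
$$\frac{T_1}{\hat c_1}=(1+o_p(1))\,\frac{1+nB/(\bar\sigma^2D)}{1+\kappa}\xrightarrow{p}\frac{1+\rho\Theta}{1+\kappa},\qquad \frac{T_2}{\hat c_2}\xrightarrow{p}\infty .$$
By Theorem 1, there are $\epsilon_m\to0$ such that $\hat\eta\in\{\eta:\mathcal R(\eta)\le(1+\epsilon_m)\mathcal R_*\}$ with probability tending to one. The limits hold along every sequence drawn from these sets, so the probabilities of deviating from them tend to zero uniformly over these sets. Since $\hat\eta$ is independent of the testing sample, the limits also hold at $\hat\eta$. ∎
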